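# Learning Random Automata from Arbitrarily Dependent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A random finite automaton can be learned efficiently from uniformly random labelled words, but it is hard to learn with statistical queries when the input distribution is tailored to it. Sequence data usually falls between these cases: it has long and unknown dependencies, and it is not designed to hide the target. We ask whether random automata can be learned from such data. We show that one polynomial-time algorithm learns a random $n$-state automaton under every input distribution that is fixed independently of the automaton and whose last $O(\log n)$ letters have conditional probabilities bounded away from zero. The rest of the word is unrestricted, and the last letters may depend on all of it. The algorithm does not know the distribution and sees one label per word. It returns an automaton with at most $n$ states and recovers the recurrent part of the target exactly, up to equivalence of states. The proof treats the automaton as a recursive training process. Its states collapse slowly, over about $n$ steps, while averages over unpredictable inputs forget the initial state in $O(\log n)$ steps.

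## 1 Introduction

Finite automata are the simplest model of a sequence classifier with memory. Learning them is cryptographically hard in the worst case (Kearns and Valiant, 1994), which has led to a long study of automata drawn at random. Angluin et al. (2010) showed that a random automaton is still hard for statistical queries if an adversary chooses the input distribution after seeing it, and they asked what happens for uniform inputs. Cheng (2026) recently gave a polynomial-time learner for random automata from one label per random word.

Text, event logs and the outputs of generative models are far from uniform, and a letter in them may depend on everything that came before. This leaves the question: *can a random automaton be learned efficiently when its inputs come from an unknown source with unlimited memory?*

Our starting point is the analysis of recursive training by Suresh, Thangaraj and Khandavally (2024). In their discrete model, each of $n$ new samples copies a uniformly chosen sample from the previous round. A round is therefore a uniformly random map from $[n]$ to $[n]$. Let $A^{(k)}$ be the zero-one matrix of the map in round $k$. If the original samples are distinct and $\Theta_0$ is the uniform row vector, the model after $k$ rounds is
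$$\Theta_k=\Theta_0A^{(k)}\cdots A^{(1)}.$$
They use the martingale structure of such recursions, together with one-step contraction estimates, to show that collapse occurs and that it is slow.

A random automaton has one random map, with matrix $A_s$, for each letter $s$. Suppose that it has been reading uniform letters for a long time, and let $\pi$ be its stationary distribution. Given the last $k$ letters $S_k,\dots,S_1$, the current state has law
$$\Theta_k=\pi A_{S_k}\cdots A_{S_1}.\tag{1}$$
This is recursive training in which a few resampling patterns are reused forever. Here collapse helps the learner, because a collapsed distribution singles out one state. The difficulty is that under a dependent source the state does not have law (1). Our main task is to recover the statistics of (1) from such data.

### 1.1 Our contributions

Throughout, the alphabet size $r\ge2$ and a number $\gamma>0$ are fixed.

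- **Learning.** Random automata are learnable in polynomial time under every source, independent of the automaton, whose last $O(\log n)$ letters have conditional probabilities at least $\gamma$ (Theorem 5). For example, take any distribution on sufficiently long words and resample each of the last $O(\log n)$ letters with probability $0.01$ before the word is labelled.
- **Forgetting.** Averaging over $O(\log n)$ letters of any such source removes the influence of the initial state, up to any prescribed inverse polynomial error. This remains true when the words are given arbitrary bounded weights (Theorem 2). This is the main technical result.
- **Removing the dependence.** A simple adjustment formula recovers, from dependent data, the suffix statistics that uniform data would have produced (Theorem 3). It requires no model of the source.

The exponent in the running time depends on $r$ and $\gamma$. It is large, and we have not optimized it.

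### 1.2 Related works

We discuss the closest results here and the rest in Appendix A. The uniform case was posed by Angluin et al. (2010), Fish and Reyzin (2017), and Addario-Berry et al. (2020). Angluin and Chen (2015) treated it when each example also reveals the final state. In view of Cheng (2026), we claim no novelty for uniform inputs. We include proofs of Theorems 1 and 4, which concern that case, because we need a reconstruction that uses only approximate suffix statistics.

To our knowledge, no earlier efficient guarantee for random automata with one label per word allows a source with unrestricted memory. Section 2 gives the setting, Sections 3 and 4 state the results, and the appendices contain the proofs.

## 2 Problem setting

Distributions are row vectors, $e_x$ is the point mass at $x$, and $\|M\|_\infty$ is the largest $\ell_1$ norm of a row of $M$. Logarithms without a base are natural. We write *whp* for "with probability $1-o(1)$ over the automaton", and we assume that $n$ is large.

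### 2.1 Random automata and smooth sources

The states are $[n]$, the start state is $1$, and the alphabet $\Sigma$ has $r$ letters. The transitions $f_s(x)\in[n]$ and the labels $\ell(x)\in\{-1,1\}$ are independent and uniform. Let $f_w(x)$ be the state reached from $x$ on the word $w$, and define $A_w$ by $e_xA_w=e_{f_w(x)}$. An example is a pair $(W,Y)$ with $Y=\ell(f_W(1))$. The learner receives independent examples and knows $n$, $r$ and $\gamma$.

**Definition 1.** The law of a random word $W$ is *$(\gamma,j)$-smooth* if $W=UX_1\cdots X_j$, where $U$ is an arbitrary random word and the letters $X_i$ satisfy
$$\Pr(X_i=s\mid U,X_1,\dots,X_{i-1})\ge\gamma\qquad\text{for all }s\in\Sigma,\ i\le j.$$
If $U$ is empty, we call it a *$\gamma$-source* on $\Sigma^j$.

The $\gamma$-sources are those of Santha and Vazirani (1986). The definition covers fixed-length outputs of hidden Markov models with emission probabilities at least $\gamma$, and of autoregressive models with bounded logits. The size of these models is not restricted.

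A set of states is *closed* if no transition leaves it. We use two published facts. Let $\rho_r\in(0.79,1)$ solve $1-\rho=e^{-r\rho}$.

- **(F1)** Whp, there is a strongly connected component that is reachable from every state and has $(\rho_r+o(1))n$ states (Grusho, 1973). We call it the *core*.
- **(F2)** Whp, the largest finite distance between two states is $(1+\eta_r+o(1))\log_r n$, where $\eta_r=\log r/(r\rho_r-\log r)<1$ (Addario-Berry et al., 2020, Theorem 1.1).

The core is closed and lies inside every nonempty closed set. Hence $P=\frac1r\sum_sA_s$ has a unique stationary distribution $\pi$, which is supported on the core. Two states are *equivalent* if every word leads them to the same label. The *minimized core* is the core with equivalent states identified.

### 2.2 Martingale property and collapse

Since $\pi P=\pi$, the process (1) is a bounded martingale in $k$. Its collapse is governed by pairs of states. Let $\Omega$ be the set of ordered pairs of distinct states, and define the substochastic matrix $Q$ on $\Omega$ by
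$$Q\big((x,y),(x',y')\big)=\tfrac1r\,\#\{s:f_s(x)=x',\ f_s(y)=y'\}.$$
The off-diagonal second moments $\mathbb E[\Theta_k(x)\Theta_k(y)]$ are multiplied by $Q$ at each step. In discrete recursive training they are multiplied by the scalar $1-1/n$.

### 2.3 Rates of collapse and forgetting

We distinguish two ways in which the initial state can stop mattering. *Collapse* means that $f_w(x)=f_w(y)$ for most individual words $w$. *Forgetting* means that a weighted average of $(e_x-e_y)A_w$ over words is small.

To measure forgetting, let $J$ be the matrix with all entries $1/n$, and put
$$\bar A_s=A_s-J,\qquad \bar A_w=\bar A_{w_1}\cdots\bar A_{w_{|w|}}.$$
If the entries of a row vector $c$ sum to zero, then $cJ=0$ and the entries of $cA_s$ also sum to zero. Hence
$$cA_w=c\bar A_w.\tag{2}$$

## 3 Standard input processes

### 3.1 Uniform letters

After a logarithmic number of steps, the automaton collapses at the same rate as discrete recursive training. Put $\Delta_t=n^2r^{-t/13}$.

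**Theorem 1.** *Whp, there are a rank-one projection $\Pi$ and a number $\lambda=1-1/n+O(n^{-4/3})$ such that, for all $t\ge0$,*
$$\|Q^t-\lambda^t\Pi\|_\infty\le\Delta_t,\qquad \max_x\|e_xP^t-\pi\|_1\le2\Delta_t.$$

The proof is in Appendix C. A learner can afford to condition only on $O(\log n)$ letters, which is far too few for collapse. Theorem 1 lets it extrapolate, because beyond that point the second moments evolve by a single scalar.

### 3.2 Dependent letters

Let $\mathcal G$ be the event that every nonempty closed set has more than $n/2$ states. It holds whp by (F1).

**Theorem 2.** *For every integer $b\ge1$, there is a constant $c=c(r,\gamma,b)$ with the following property. Let $K=\lceil c\log n\rceil$ and $n\ge n_0(r,\gamma,b)$. For every fixed $\gamma$-source $\nu$ on $\Sigma^K$ and every fixed function $\phi:\Sigma^K\to[-1,1]$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Big\|\sum_w\nu(w)\phi(w)\bar A_w\Big\|_\infty\Big]\le n^{-b}.$$

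The proof is in Appendix D.

**Comparison with mixing bounds:** For uniform $\nu$ and $\phi=1$, the sum is a matrix power, so a weak bound can be iterated to any precision. For general $\nu$ and $\phi$ the sum does not factor, and we must reach precision $n^{-b}$ directly.

The order of the quantifiers also matters. By Theorem 1, some pair $x,y$ stays apart for $K$ uniform letters with probability at least $1/2$. So there is a state $z$ with $\Pr(f_W(x)=z\ne f_W(y))\ge1/(2n)$. For uniform $\nu$, the weight $\phi(w)=\mathbf 1\{f_w(x)=z\}$ then makes the norm at least $1/(4n)$. Thus Theorem 2 fails for weights that depend on the automaton.

## 4 Applications

We now use these two rates to learn the automaton. The link between them is the family of *suffix statistics*
$$h(z)=\pi A_z\ell,\qquad z\in\Sigma^*.$$

### 4.1 Removing the dependence

For long uniform words, $h(z)$ is close to the mean label among words that end in $z$. For a dependent source, conditioning on $z$ also changes the law of the state from which $z$ is read. Reweighting the whole word to make it uniform can require exponentially many examples, and is impossible if the source lacks full support.

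Instead we write $W=UVZ$, where $V$ and $Z$ have logarithmic length and $V$ is much the longer of the two. We estimate
$$\psi(z)=\sum_v\Pr(V=v)\,\mathbb E[Y\mid V=v,Z=z].\tag{3}$$
This is the adjustment formula of causal inference (Robins, 1986). Its usual justification does not apply, because $U$ can influence both $Z$ and the state even after we condition on $V$. Theorem 2 shows that the resulting biases cancel in the sum over $v$.

**Theorem 3.** *For every $a>0$ there are constants $C,C'$ such that the following holds for every fixed $(\gamma,\lceil C\log n\rceil)$-smooth source. Whp, for every $\delta\in(0,1)$, a polynomial-time estimator using $n^{C'}\log(2/\delta)$ examples returns numbers $\hat h(z)$ that satisfy, with probability at least $1-\delta$,*
$$|\hat h(z)-h(z)|\le n^{-a}\qquad\text{for all }|z|\le a\log n.\tag{4}$$

### 4.2 Recovering the core

The estimates define a linear model of the automaton. The learner runs this model on letters that it generates itself, until the model collapses to a single state. It then reads off the labels of the states around that one.

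**Theorem 4.** *There are a constant $a=a(r)$ and a randomized polynomial-time algorithm such that the following holds whp. Given any numbers that satisfy (4), the algorithm returns the minimized core with probability at least $2/3$.*

### 4.3 Learning from any smooth source

Combining the two steps gives our main result.

**Theorem 5.** *Fix $r\ge2$ and $\gamma\in(0,1/r]$. There are constants $C,C'$ and an algorithm with the following guarantee. Let $D$ be any $(\gamma,\lceil C\log n\rceil)$-smooth source, and draw the automaton independently of $D$. Whp, for all $\epsilon,\delta\in(0,1)$, the algorithm uses $n^{C'}\epsilon^{-1}\log(2/\delta)$ examples and runs in time polynomial in their total length. With probability at least $1-\delta$, it returns an automaton that*

1. *has at most $n$ states,*
2. *has error at most $\epsilon$ under $D$, and*
3. *contains an exact copy of the minimized core.*

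*The $o(1)$ probability of a bad automaton is uniform over $D$.*

Theorems 3–5 are proved in Appendix E.

**Comparison with Angluin et al. (2010):** Their lower bound uses a distribution that is constructed from the target. Theorem 5 shows that such hardness disappears when the distribution is independent of the target and a logarithmic number of final letters are slightly unpredictable. The length of the words and the complexity of the source have no effect on the number of examples.

## 5 Discussion

We showed that random automata are efficiently learnable from sources with arbitrary memory, by combining slow collapse with fast forgetting. We do not know whether learning remains possible when a smooth source may depend on the target, since Theorem 2 fails in that case. We also do not know whether smoothness can be dropped for sources that are independent of the target. A third question is whether the exponent can be made small enough for practical use.

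## Appendix A Related work

Worst-case automata are hard to learn even from uniform inputs, assuming local pseudorandom generators (Daniely and Vardi, 2021). Giapitzakis et al. (2025) proved statistical query lower bounds for automata whose letters are permutations. Freund et al. (1997) learned randomly labelled automata when the label is observed after every letter. Quattropani and Sau (2022) determined the meeting time of two independent walks on a random automaton, and their simulations suggested the same rate for walks that read a common word.

Several of our techniques have earlier sources:

- Counting coincidences, as in Appendix C, follows Broder and Shamir (1987) and Friedman et al. (1998).
- Expanding centred matrices into paths goes back to Füredi and Komlós (1981). The separate treatment of paths trapped in small subgraphs is in the spirit of Bordenave (2020).
- Prefix-by-suffix matrices are standard in spectral learning (Hsu et al., 2012). Liu and Moitra (2025) use a convex projection at each step to keep errors from compounding.
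- Reconstruction from short words, and Lemma 2(b), are due to Trakhtenbrot and Barzdin (1973). Cai and Devroye (2017) give much finer results than Lemma 2(c).

## Appendix B Auxiliary results

We often reveal the automaton by running walks, one after another, from a set $R$ of *roots*. The roots count as visited from the start. A *slot* is a pair (state, letter). A step is a *draw* if it reveals the transition of a slot for the first time. In Appendix D a step may instead *jump* to a fresh uniform state, and a jump also counts as a draw. A *coincidence* is a draw that lands on a visited state. We write $\chi$ for the number of coincidences.

**Lemma 1.** *If the walks take $t$ steps in total, then $\Pr(\chi\ge j)\le\big(t(t+|R|)/n\big)^j$ for every integer $j\ge0$.*

*Proof.* Given the past, a step is a coincidence with probability at most $(t+|R|)/n$. Take a union bound over sets of $j$ steps. ∎

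Put $d_0=\lfloor\frac14\log_rn\rfloor$, $d_1=\lfloor2\log_rn\rfloor$ and $d_2=\lceil3\log_2n\rceil$.

**Lemma 2.** *Whp, the following hold.*

*(a) Every core state $x$ is within distance $d_1$ of every state, and $\pi(x)\ge n^{-3}$.*

*(b) Any two inequivalent states are led to different labels by a word of length at most $d_2$.*

*(c) For every $u\in\Sigma^{d_0}$, the state $f_u(1)$ is in the core.*

*Proof.* (a) The distance bound follows from (F1) and (F2). Some state has stationary mass at least $1/n$, so $\pi(x)\ge r^{-d_1}/n\ge n^{-3}$.

(b) Fix the transitions. For states $x,y$, let $\Gamma_{xy}$ be the graph with edges $\{f_u(x),f_u(y)\}$ for $|u|\le d_2$. Suppose that a shortest word separating $x$ and $y$ has length $g>d_2$. Let $(x_i,y_i)$ be the pair reached after $i$ of its letters. A shortest word separating this pair has length $g-i$.

Agreement on all words of length at most $g-i$ is an equivalence relation. It holds for every earlier pair and fails for $(x_i,y_i)$. So the edges $\{x_i,y_i\}$ with $0\le i\le d_2$ form a forest in $\Gamma_{xy}$. Moreover, $\ell$ is constant on each component of $\Gamma_{xy}$.

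The graph $\Gamma_{xy}$ does not depend on $\ell$. If it contains a forest with more than $d_2$ edges, then $\ell$ is constant on its components with probability at most $2^{-d_2}\le n^{-3}$. A union bound over $x,y$ proves (b).

(c) Let $\mathrm{Anc}(y)$ be the set of states from which $y$ is reachable. Explore this set backwards from $y$, processing one discovered state at a time. Each other state stays undiscovered for $j$ rounds with probability $(1-j/n)^r$, independently. So for $j\le n/4$,
$$\Pr(|\mathrm{Anc}(y)|=j)\le\Pr\big(\mathrm{Bin}(n-1,1-(1-j/n)^r)<j\big)\le e^{-j/12},$$
because the binomial has mean at least $3j/2$. By symmetry, the expected number of states $y$ with $1\in\mathrm{Anc}(y)$ and $d_0\le|\mathrm{Anc}(y)|\le n/4$ is at most $\sum_{j\ge d_0}je^{-j/12}=o(1)$.

Whp, the $O(n^{1/4})$ states $f_u(1)$ with $|u|\le d_0$ are distinct. Suppose that $|u|=d_0$ and that $y=f_u(1)$ is outside the core. Then $\mathrm{Anc}(y)$ contains $1$ and has at least $d_0$ states. It is also disjoint from the core, so it has at most $n/4$ states. Whp no such $y$ exists. ∎

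## Appendix C Uniform letters: Proof of Theorem 1

Consider the graph formed by the visited states and revealed transitions of a family of walks. Components and cycles refer to the underlying undirected multigraph. A component with $j$ roots and $c$ independent cycles contributes $c+j-1$ to $\chi$.

The *shape* of the graph is the graph with the names of the non-root states erased. A possible shape with at most $t=O(\log n)$ edges occurs with probability $n^{-\chi}(1+O(t^2/n))$.

Let $L=\lceil3\log_rn\rceil$, and apply $f_w$ to pairs coordinatewise.

**Lemma 3.** *Let $w\ne w'$ have length $L$, and let $\sigma$ be the length of their longest common suffix. Let $p,p'\in\Omega$ be equal or disjoint. Then*
$$\Pr\big(f_w(p)=f_{w'}(p')\in\Omega\big)=(\sigma+1)^2n^{-2}+O(L^6n^{-3}).$$

*Proof.* Write $p=(x,y)$ and $p'=(x',y')$, and run the four walks. By Lemma 1, outcomes with $\chi\ge3$ contribute $O(L^6n^{-3})$. We list the successful shapes with $\chi\le2$.

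*Disjoint pairs.* There are four roots and at most two components. So there are exactly two components, and both are trees. In one of them, the walks from $x$ and $x'$ are paths that agree from their first common state onwards. They have equal length, so they reach that state at the same time $j$. The remaining letters agree, so $L-\sigma\le j\le L$. The same holds for $y$ and $y'$.

*Equal pairs.* The component of $x$ contains two different directed walks with the same length and endpoints, so it contains a cycle. The same is true for $y$. Since $\chi\le2$, each component has exactly one cycle. If that cycle were directed, a walk would be determined by its endpoints and its length. So there is no directed cycle, and the walks are paths.

Let $u$ be the longest common prefix of $w$ and $w'$. The two paths from $x$ separate at $f_u(x)$, rejoin once, and then agree. As before, they rejoin at a common time $j\in\{L-\sigma,\dots,L\}$. The two arcs form the cycle, and $f_u(x)$ is its unique source. If $y$ were in the same component, this would give $f_u(y)=f_u(x)$, contradicting $f_w(p)\in\Omega$. So there are two components.

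Since $|u|+\sigma<L$, every listed value of $j$ is possible. In both cases there are $(\sigma+1)^2$ shapes, each with $\chi=2$. ∎

Let $\mu_t$ be the probability, given the automaton, that a uniform pair from $\Omega$ is merged by a uniform word of length $t$.

**Lemma 4.** *For any given $t=O(\log n)$, whp $|\mu_t-t/n|\le n^{-4/3}$.*

*Proof.* A merged pair has $\chi\ge1$. There are $t$ shapes with $\chi=1$, one for each merging time. Hence $\mathbb E\mu_t=t/n+O(t^4/n^2)$.

For the second moment, take two independent pairs and two independent words.

- If the pairs are disjoint, both merge with probability $t^2/n^2+O(t^6/n^3)$, by counting two trees as in Lemma 3.
- They share exactly one state with probability $O(1/n)$, and then merging both requires $\chi\ge2$.
- They share both states with probability $O(1/n^2)$, and then merging requires $\chi\ge1$.

Therefore $\mathbb E(\mu_t-t/n)^2=O(t^6/n^3)$. Markov's inequality finishes the proof. ∎

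*Proof of Theorem 1.* Let $B=Q^L$, and let $B_p$ be its row indexed by $p$. The inner product $\langle B_p,B_{p'}\rangle$ is the probability that $f_w(p)=f_{w'}(p')\in\Omega$ for independent uniform words $w,w'$. We have $\Pr(w=w')\le n^{-3}$ and $\mathbb E(\sigma+1)^2=O(1)$. So Lemma 3 gives
$$\mathbb E\|B_p\|_2^2=O(n^{-2}),\qquad \mathbb E\|B_p-B_{p'}\|_2^2=O(L^6n^{-3})\quad\text{for disjoint }p,p'.$$
Only an $O(1/n)$ fraction of the choices of $p,p'$ are not disjoint. If $q$ is the average row of $B$, it follows that
$$\mathbb E\|B-\mathbf 1q\|_F^2=O(L^6/n),\qquad\mathbb E\|\mathbf 1q\|_F^2=O(1).$$
Also $q\mathbf 1=1-\mu_L$. So whp the rank-one projection $\Pi_0=\mathbf 1q/(q\mathbf 1)$ satisfies
$$\|\Pi_0\|_2\le n^{1/20},\qquad\|B-\Pi_0\|_2\le n^{-2/5}.$$

Consider complex $z$ with $|z|\ge n^{-1/4}$ and $|z-1|\ge n^{-1/4}$. The resolvent
$$(z-\Pi_0)^{-1}=\frac{\Pi_0}{z-1}+\frac{I-\Pi_0}{z}$$
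has norm $O(n^{3/10})$ there. By a Neumann series, the same bound holds for every matrix on the segment from $\Pi_0$ to $B$. Hence $B$ has one simple eigenvalue within $n^{-1/4}$ of $1$, and its other eigenvalues have modulus less than $n^{-1/4}$.

Let $\Pi$ be the spectral projection of the simple eigenvalue. Integrating over $|z|=n^{-1/4}$ gives
$$\|B^j(I-\Pi)\|_2=O\big(n^{3/10-(j+1)/4}\big)\qquad\text{uniformly in }j\ge0.$$
Since $Q$ commutes with $\Pi$, we have $Q\Pi=\lambda\Pi$, where $\lambda$ is the unique eigenvalue of $Q$ of largest modulus. By the Perron–Frobenius theorem, $\lambda\in(0,1]$. Take $j=\lfloor t/L\rfloor$, and use $\|Q\|_\infty\le1$ and $|\Omega|\le n^2$. This gives
$$\|Q^t-\lambda^t\Pi\|_\infty\le n\|B^j(I-\Pi)\|_2\le n^2n^{-t/(4L)}\le\Delta_t.$$

To find $\lambda$, take $t=\lceil65\log_rn\rceil$, so that $\Delta_t\le n^{-3}$. Then $1-\mu_{2t}=\lambda^t(1-\mu_t)+O(n^{-3})$. Lemma 4 gives $\lambda^t=1-t/n+O(n^{-4/3})$, and so $\lambda=1-1/n+O(n^{-4/3})$.

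Finally, let $S$ swap the two coordinates of a pair. It commutes with $Q$, so $\Pi S=\pm\Pi$. The sign is positive, because $\Pi=\lim_t\lambda^{-t}Q^t$ has nonnegative entries. For $x\ne y$,
$$(e_x-e_y)P^t=\sum_{(x',y')\in\Omega}Q^t\big((x,y),(x',y')\big)(e_{x'}-e_{y'}).$$
The contribution of $\lambda^t\Pi$ cancels by symmetry, so this vector has $\ell_1$ norm at most $2\Delta_t$. Averaging over $y\sim\pi$ proves the second bound. ∎

## Appendix D Dependent letters: Proof of Theorem 2

We choose the parameters in the following order:
$$\chi_0=8b+12,\qquad m=\lceil(2b+4)\gamma^{-1}\log n\rceil,\qquad M=5\chi_0m.$$
Choose a constant integer $\kappa$ with $2^M\le n^\kappa$, and put $\chi_1=2(\kappa+b+2)$. None of these depends on $K$. By a Chernoff bound, we can now choose $c$ so that $K=\lceil c\log n\rceil$ satisfies
$$\Pr\big(\mathrm{Bin}(\lfloor K/\chi_1\rfloor,\gamma^{\chi_1})<M+\chi_1\big)\le n^{-\kappa-b-3}.\tag{5}$$
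Put $\theta=2K(2K+1)/n$. For large $n$ we have $K\theta\le n^{-1/2}$.

Expand each entry as a sum over sequences of states:
$$\bar A_w(x,z)=\sum_{x_0=x,\,x_1,\dots,\,x_K=z}\ \prod_{i=1}^K\bar A_{w_i}(x_{i-1},x_i).$$
Call a sequence *wide* if it contains more than $M$ distinct states, and *narrow* otherwise. This splits the matrix as $\bar A_w=\bar A_w^{\rm wide}+\bar A_w^{\rm narrow}$. We bound the wide part by a second moment and the narrow part by a first moment.

Both bounds use the entrywise inequality $|\bar A_s|\le A_s+J$. Expanding a product of the matrices $A_s+J$ gives a sum over sets $I$ of steps. The term for $I$ is the law of a walk that jumps to a uniform state at the steps in $I$ and follows the automaton at the other steps. We say that step $i$ *uses* the slot $(x_{i-1},w_i)$, whether or not it jumps.

### D.1 Wide sequences

Call a pair of words $(w,w')$ *repetitive* if some word of length $m$ occurs at two different places in them. The places may lie in the same word and may overlap.

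**Lemma 5.** *For all $w,w'\in\Sigma^K$, we have $|\mathbb E\langle\bar A_w^{\rm wide},\bar A_{w'}^{\rm wide}\rangle_F|\le2n$. If the pair is not repetitive, the bound improves to $2n\theta^{\chi_0/2}$.*

*Proof.* The inner product is a sum over two wide sequences with a common start $x$ and a common end $z$. Fix $x$, at the cost of a factor $n$.

Rows of the matrices $\bar A_s$ that belong to different slots are independent and have mean zero. So a term has mean zero if some slot is used exactly once. The other terms have total absolute expectation at most $\sum_I\Pr(\mathcal E_I)$, where $I$ ranges over subsets of the $2K$ steps. Here $\mathcal E_I$ is the event that the two walks with jumps at $I$ are wide, end at the same state, and use no slot exactly once.

Suppose that $\mathcal E_I$ holds and that the walks visit $N$ states. Then there are $N-1+\chi$ draws. We prove two lower bounds on $\chi$.

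*Jumps force coincidences.* Every visited state other than $z$ is left at some step, so at least $N-1$ slots are used. A used slot with $j$ jumps accounts for at least $1+j/2$ draws. This is clear for $j=0$ and for $j\ge2$. For $j=1$, the slot has a second use, which reveals its transition. Summing over slots gives
$$\chi\ge|I|/2.\tag{6}$$

*Few coincidences force a repetition.* Form the directed multigraph that has one edge for each draw. Call a state *plain* if it differs from $x$ and $z$ and has exactly one incoming and one outgoing edge.

Every state other than $x$ has an incoming edge, and every state other than $z$ has an outgoing edge. There are $N-1+\chi$ edges, so at most $2\chi+2$ states are not plain. It follows that at most $3\chi+1$ edges leave non-plain states. All states are reachable from $x$, so the plain states form disjoint directed paths, each entered by one of these edges.

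Suppose that $\chi<\chi_0$. Then $N>M\ge(3\chi+1)m+2\chi+2$, so one of the paths has at least $m$ states. Each plain state has just one used slot, and that slot is used at least twice. In particular, the walks leave the first state of the path at two different steps. A walk cannot end at a plain state, so on both occasions it follows the path and reads the same $m$ letters. Hence $(w,w')$ is repetitive.

Now apply Lemma 1. By (6), we always have $\Pr(\mathcal E_I)\le\theta^{|I|/4}$. For a pair that is not repetitive,
$$\Pr(\mathcal E_I)\le\theta^{\max(|I|/2,\,\chi_0)}\le\theta^{|I|/4}\theta^{\chi_0/2}.$$
Since $\sum_I\theta^{|I|/4}=(1+\theta^{1/4})^{2K}\le2$, both claims follow. ∎

### D.2 Narrow sequences

**Lemma 6.** *For every $\gamma$-source $\nu$ on $\Sigma^K$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_w\nu(w)\|\bar A_w^{\rm narrow}\|_\infty\Big]\le12n^{-b-1}.$$

*Proof.* Bound the norm by the sum of the absolute values of all entries. By symmetry, the left side is at most $nZ$, where
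$$Z=\sum_{I\subseteq[K]}\Pr\nolimits_I(N\le M,\ \mathcal G).$$
Under $\Pr_I$, one walk starts from a fixed state, reads a word drawn from $\nu$, and jumps at the steps in $I$. It visits $N$ states.

Say that a step starts from a *revisit* if the walk has occupied its current state at an earlier time. We claim that, at all times,
$$\#\{\text{draws that start from a revisit}\}\le\chi.\tag{7}$$
To see this, take such a draw and consider the draw before it. If that earlier draw had landed on a new state, the very next step would have been a draw that does not start from a revisit. So the earlier draw was a coincidence. This assignment is injective, which proves (7).

We turn the sum over $I$ into one expectation by choosing the jumps at random. A step jumps with probability $1/K$ if it starts from a revisit, and with probability $1/2$ otherwise. We weight each outcome by the inverse of the probability of its jump decisions. If $N\le M$, then by (7) this weight is at most
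$$2^MK^\chi(1-1/K)^{-K}\le4n^\kappa K^\chi.$$
So in the new process,
$$Z\le4n^\kappa\,\mathbb E\big[K^\chi\mathbf 1\{N\le M\}\mathbf 1_{\mathcal G}\big].\tag{8}$$
Lemma 1 still applies, since each draw is uniform given the past. It gives
$$\mathbb E\big[K^\chi\mathbf 1\{\chi\ge\chi_1\}\big]\le\sum_{j\ge\chi_1}(K\theta)^j\le2n^{-\kappa-b-2}.\tag{9}$$

It remains to treat $\chi<\chi_1$. Reveal the word one letter at a time. Call a state *full* if all its transitions have been revealed. Since $r\ge2$, each full state has had a draw that starts from a revisit. By (7), there are at most $\chi$ full states.

Divide time into blocks of $\chi_1$ steps. Call a block *live* if, when it begins, there have been fewer than $\chi_1$ coincidences and no nonempty set of full states is closed. At the start of a live block, some word of length at most $\chi_1$ follows revealed transitions from the current state and ends by using an unrevealed slot.

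The source is independent of the automaton and of the randomness used for jumps. So, given the history, it spells this word with probability at least $\gamma^{\chi_1}$. If it does, the block contains a draw, because the walk either jumps or reveals that slot.

On the event $\{N\le M,\ \chi<\chi_1\}\cap\mathcal G$, every block is live and there are fewer than $M+\chi_1$ draws. By stochastic domination and (5), this event has probability at most $n^{-\kappa-b-3}$. Since $K^{\chi_1}\le n$, its contribution to the expectation in (8) is at most $n^{-\kappa-b-2}$. Together with (9), this gives $Z\le12n^{-b-2}$. ∎

### D.3 Combining the bounds

*Proof of Theorem 2.* Draw $w,w'$ independently from $\nu$, revealing the letters of $w$ first. Fix two places. For the words of length $m$ at these places to agree, each letter at the later place must equal a letter that is already known. Each such match has conditional probability at most $1-\gamma$. So the pair is repetitive with probability at most $4K^2(1-\gamma)^m\le n^{-2b-3}$.

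We also have $\theta^{\chi_0/2}\le n^{-2b-3}$. Since $|\phi|\le1$, Lemma 5 gives
$$\mathbb E\Big\|\sum_w\nu(w)\phi(w)\bar A_w^{\rm wide}\Big\|_F^2\le4n^{-2b-2}.$$
Use $\|\cdot\|_\infty\le\sqrt n\,\|\cdot\|_F$, and add the bound of Lemma 6. The expectation in the theorem is at most $2n^{-b-1/2}+12n^{-b-1}\le n^{-b}$. ∎

## Appendix E Analysis of the learner

We work on the event that (F1) and the conclusions of Lemma 2 and Theorem 1 hold. In particular, $1-\lambda\ge1/(2n)$.

### E.1 Adjustment: Proof of Theorem 3

Let $t$ be the least integer with $2\Delta_t\le n^{-a}/3$, and put $q=t+\lfloor a\log n\rfloor$. Choose a constant integer $b$ with $2(r/\gamma)^qn^{-b}\le n^{-a-1}$. Take $K$ from Theorem 2, and choose $C$ with $C\log n\ge K+q$. Write $W=UVZ$ with $|V|=K$ and $|Z|=q$, and define $\psi$ by (3).

Bayes' rule gives
$$\Pr(v)\Pr(u\mid v,z)=\Pr(u)\Pr(v\mid u)\frac{\Pr(z\mid u,v)}{\Pr(z\mid v)}.$$
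Define
$$\nu_u(v)=\Pr(v\mid u),\qquad\phi_{u,z}(v)=\gamma^q\,\frac{\Pr(z\mid u,v)}{\Pr(z\mid v)}.$$
By smoothness, $\nu_u$ is a $\gamma$-source and $0\le\phi_{u,z}\le1$. Neither depends on the automaton.

Let $\bar p=\sum_v\Pr(v)e_1A_v$. This distribution on states does not depend on $z$. By (2),
$$\psi(z)-\bar pA_z\ell=\gamma^{-q}\sum_u\Pr(u)\,(e_{f_u(1)}-e_1)\Big[\sum_v\nu_u(v)\phi_{u,z}(v)\bar A_v\Big]A_z\ell.$$
The vector to the left of the bracket has $\ell_1$ norm at most $2$, and $A_z\ell$ has entries $\pm1$. Apply Theorem 2 for each $u$ and $z$, average over $u$, and sum over $z$. This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{z\in\Sigma^q}|\psi(z)-\bar pA_z\ell|\Big]\le2(r/\gamma)^qn^{-b}\le n^{-a-1}.$$
By Markov's inequality, the maximum is at most $n^{-a}/3$ whp. The failure probability is bounded uniformly over the source.

For $|z|\le a\log n$, average $\psi(z'z)$ over uniform $z'\in\Sigma^{q-|z|}$. The result is within $n^{-a}/3$ of $\bar pP^{q-|z|}A_z\ell$. By Theorem 1, that number is within $n^{-a}/3$ of $h(z)$.

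Finally, there are polynomially many pairs $(v,z)$, and each has probability at least $\gamma^{K+q}=n^{-O(1)}$. Replace the probabilities and conditional means in (3) by their empirical versions. By Hoeffding's inequality, $n^{O(1)}\log(2/\delta)$ examples estimate every $\psi(z)$ to within $n^{-a}/3$ with probability at least $1-\delta$. The averages of these estimates satisfy (4). ∎

### E.2 Consequences of the collapse rate

Put $d=d_1+d_2+1$. Let $k$ be the least integer such that
$$\xi:=4\Delta_{k-1}\le r^{-d}n^{-11}.$$
Then $k=O(\log n)$ and $\xi\ge n^{-O(1)}$. Write $p_u=\pi A_u$, and define
$$\mathcal A=\Big\{\alpha\in\mathbb R^{\Sigma^k}:\sum_u\alpha_u=1,\ \|\alpha\|_1\le2n^2\Big\},\qquad p(\alpha)=\sum_u\alpha_up_u.$$
In this subsection and the next, expectations are over uniform words.

**Lemma 7.** *For every distribution $p$ on the core, there is $\alpha\in\mathcal A$ with $\|p(\alpha)-p\|_1\le n^3\sqrt\xi$.*

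*Proof.* Let $C_t=\mathbb E_{|u|=t}(p_u-\pi)^\top(p_u-\pi)$ be the covariance of the martingale (1). Let $C_\infty=\mathrm{diag}(\pi)-\pi^\top\pi$ be its covariance after collapse, and put $R_t=C_\infty-C_t$.

The rows of $R_t$ sum to zero. Its off-diagonal entries form the vector $-(\pi\otimes\pi)|_\Omega\,Q^t$. Theorem 1 gives $\|Q^k-\lambda Q^{k-1}\|_\infty\le2\Delta_{k-1}$, so the absolute entries of $R_k-\lambda R_{k-1}$ sum to at most $\xi$. Therefore
$$(1-\lambda)C_\infty=C_k-\lambda C_{k-1}+(R_k-\lambda R_{k-1})\preceq C_k+\xi I.$$

Fix a core state $x$ and put $g=e_x-\pi$. Since $\pi(x)g^\top g\preceq C_\infty$, Lemma 2(a) gives $g^\top g\preceq2n^4(C_k+\xi I)$. Define $y=(C_k+\xi I)^{-1}g^\top$ and $\beta_u=(p_u-\pi)y$. Then
$$\mathbb E\beta_u=0,\qquad\mathbb E\beta_u^2+\xi\|y\|_2^2=gy\le2n^4,\qquad\mathbb E[\beta_up_u]=g-\xi y^\top.$$
Set $\alpha_u=r^{-k}(1+\beta_u)$. These coefficients sum to $1$, and $\|\alpha\|_1\le1+\sqrt2\,n^2\le2n^2$. Also $p(\alpha)=e_x-\xi y^\top$, where $\|\xi y\|_1\le\sqrt{2n^5\xi}\le n^3\sqrt\xi$. This proves the claim for $p=e_x$, and convexity gives the general case. ∎

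Define the seminorm $\|c\|_*=\big(\mathbb E_{|v|=k}(cA_v\ell)^2\big)^{1/2}$. It is at most $\|c\|_1$.

**Lemma 8.** *If the entries of $c$ sum to zero, then $\mathbb E_s\|cA_s\|_*^2\le\|c\|_*^2+\xi\|c\|_1^2$.*

*Proof.* Let $\iota(x,y)=\mathbf 1\{\ell(x)\ne\ell(y)\}$. Expanding the square gives
$$\mathbb E_{|v|=t}(cA_v\ell)^2=-2\sum_{(x,y)\in\Omega}c_xc_y\,(Q^t\iota)(x,y).$$
Since $\|Q^{k+1}-\lambda Q^k\|_\infty\le2\Delta_k$, the value at $t=k+1$ is at most $\lambda\|c\|_*^2+4\Delta_k\|c\|_1^2$. ∎

### E.3 Reconstruction: Algorithm and proof of Theorem 4

Choose $a$ so that $2k+1\le a\log n$ and $n^{-a}\le\sqrt\xi$. For $u,v\in\Sigma^k$, put $H(u,v)=\hat h(uv)$ and $H_s(u,v)=\hat h(usv)$. Vectors indexed by $v$ carry the root-mean-square norm $\|\cdot\|$.

**Algorithm 1.**

1. Let $\alpha^\varnothing$ be uniform on $\Sigma^k$. Given $\alpha^w$ and a letter $s$, use a fixed deterministic procedure to find $\alpha^{ws}\in\mathcal A$ such that $\alpha^{ws}H$ is within $\sqrt\xi$ of the projection of $\alpha^wH_s$ onto the convex set $\mathcal AH$.
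2. For $|v|=k$, define $\tilde h(wv)=(\alpha^wH)(v)$. Compute these values only when they are needed.
3. Draw a uniform word $\omega$ of length $n^2$. To each word $u$ with $|u|\le d_1+1$, assign the *signature* $\big(\mathrm{sign}\,\tilde h(\omega uz)\big)_{|z|\le d_2}$.
4. Output one state for each distinct signature of a word $u$ with $|u|\le d_1$. Its label is the entry at the empty word. Its transition on $s$ leads to the signature of $us$. Report failure if this is not well defined.

Step 1 is a convex quadratic program of polynomial size. Solving it to objective error $\xi$ gives the required accuracy, because the objective error is at least the squared distance to the exact projection. So the algorithm runs in polynomial time.

*Proof of Theorem 4.* Put $c_w=p(\alpha^w)-p_w$. Its entries sum to zero, $\|c_w\|_1\le2n^2+1$, and $c_\varnothing=0$.

For $\alpha\in\mathcal A$, condition (4) shows that $\alpha H$ is within $2n^2\sqrt\xi$ of $(p(\alpha)A_v\ell)_v$. Likewise, $\alpha H_s$ is within $2n^2\sqrt\xi$ of $(p(\alpha)A_sA_v\ell)_v$. Let $\alpha^*$ approximate $p_{ws}$ as in Lemma 7. Projection onto $\mathcal AH$ does not increase the distance to $\alpha^*H$, so
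$$\|\alpha^{ws}H-\alpha^*H\|\le\|\alpha^wH_s-\alpha^*H\|+\sqrt\xi.$$
The triangle inequality now gives
$$\|c_{ws}\|_*\le\|c_wA_s\|_*+(2n^3+8n^2+1)\sqrt\xi.$$

Let $E_t=(\mathbb E_{|w|=t}\|c_w\|_*^2)^{1/2}$. By Lemma 8 and Minkowski's inequality, $E_{t+1}\le E_t+4n^3\sqrt\xi$. Hence, at every length between $k$ and $2n^2$, the root-mean-square difference between $\tilde h$ and $h$ is at most $10n^5\sqrt\xi$. It follows that
$$\mathbb E_\omega\sum_{|z|\le d}\big(\tilde h(\omega z)-h(\omega z)\big)^2\le200\,r^dn^{10}\xi\le200/n.$$
So with probability $1-o(1)$, all these differences are less than $1$ in absolute value.

Theorem 1 at $t=0$ gives $\|\Pi\|_\infty\le2n^2$. The probability that $\omega$ leaves some pair of states unmerged is therefore at most $n^2(2n^2e^{-n/2}+\Delta_{n^2})=o(1)$. If $\omega$ merges all pairs, then $p_\omega=e_x$ for a core state $x$, and $h(\omega z)=\ell(f_z(x))\in\{-1,1\}$.

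On these two events, every sign in Step 3 is correct. By Lemma 2(a), the words $u$ in Step 4 reach the whole core. By Lemma 2(b), two signatures agree exactly when the corresponding states are equivalent. Hence the output is the minimized core. ∎

### E.4 Proof of Theorem 5

Apply Theorem 3 with the constant $a$ from Theorem 4 and failure probability $\delta/3$. Increase $C$ if necessary so that every word has length at least $d_0$.

Run Algorithm 1 independently $O(\log(2/\delta))$ times. All successful runs give the same output, since states are named by their signatures. So the most frequent output is the minimized core, except with probability $\delta/3$.

Now consider automata that read their first $d_0$ letters in a complete prefix tree and then continue in the minimized core. Such an automaton is specified by one core state for each $u\in\Sigma^{d_0}$, so there are at most $n^{n^{1/4}}$ of them. By Lemma 2(c), one of them agrees with the target on every word of length at least $d_0$.

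Draw $\lceil\epsilon^{-1}(n^{1/4}\log n+\log(3/\delta))\rceil$ fresh examples. For each $u$ separately, try every core state, and keep one that is consistent with all the examples that begin with $u$. This finds a consistent automaton in polynomial time. By a union bound over the class, every consistent automaton has error at most $\epsilon$ under $D$, except with probability $\delta/3$.

The output contains the minimized core. By (F1), it has at most $(\rho_r+o(1))n+n^{1/4}\le n$ states. The only event about the automaton that depends on $D$ is the one in Appendix E.1, and its probability was bounded uniformly. ∎
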